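\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 8.8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}

\title{Classifying Arbitrary Point Clouds via Resampled Linearized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which functions of a point cloud can be approximated by linear functionals of linearized optimal transport embeddings. Such functionals are affine under shifts and scalings, and additive on clouds that lie on a common line. We prove that in every dimension $d\geq2$ there are no other constraints besides continuity. For clouds of $n$ points, it suffices to use independent Gaussian samples of size $(d+3)n$ as references, with one scalar weight for each. Hence any two disjoint compact classes of non-collinear shapes are linearly separable. The same holds with high probability for clouds sampled from any two such classes of distributions, with no regularity assumptions. If the references may be designed, $5n^2d^2$ of them suffice for clouds in general position, however close the classes are, and one suffices for samples from absolutely continuous distributions. The last statement is false for the distributions themselves, so sampling can create linear separability.
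\end{abstract}

\section{Introduction}

Suppose we want to predict a label from a point cloud $X=(x_1,\dots,x_n)$ in $\R^d$, such as the flow cytometry measurements of $n$ cells from one patient. The linear optimal transport (LOT) embedding \cite{Wang} represents a measure $\mu$, here the empirical measure of $X$, by the optimal transport map $T_\sigma^\mu$ from a reference measure $\sigma$. Mahan, Moosm\"uller and Cloninger \cite{MMC} classify point clouds by applying a sigmoid to
\begin{equation}\label{eq:score}
\int\ip{W(z)}{T_\sigma^\mu(z)}\,d\sigma(z),
\end{equation}
where the weight $W$ is learned. On a leukemia dataset their method outperforms DeepSets \cite{DeepSets}.

DeepSets, however, can approximate every continuous function of a point cloud. The decision made by \eqref{eq:score} is linear in the embedding, and the theory behind it concerns classes generated from one template by shifts, scalings, certain shearings, and small perturbations. There is no reason for patients to be related in this way. This raises the question of which classification problems a linear classifier on LOT embeddings can solve.

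We answer this question for point clouds when several references are allowed. The \emph{shape} of a measure is what remains after centering it and scaling it to unit variance. For $d\geq2$ we prove the following.
\begin{enumerate}
\item A continuous function of the shape of an $n$-point cloud is a uniform limit of sums of functionals \eqref{eq:score} if and only if it is additive on clouds lying on a common line. All such functions are already obtained by repeatedly sampling $(d+3)n$ reference points from a Gaussian (Theorem \ref{thm:main}).
\item Take any two disjoint compact classes of shapes of distributions, none supported on a line. Clouds sampled from them can be classified linearly with arbitrarily small error. The distributions may be atomic, singular or unbounded (Theorem \ref{thm:sample}).
\item With designed references, the number of references does not depend on the classes. For clouds in general position $5n^2d^2$ suffice, and for samples from absolutely continuous distributions one suffices (Theorem \ref{thm:few}).
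\end{enumerate}
Sampling is usually treated as a source of error in LOT. In the last result it is essential, since there are classes of bounded densities that no single reference separates (Proposition \ref{prop:fail}).

Our main tool is an exact identity. For suitable references, optimal transport removes mass from the cloud greedily, one direction at a time. Two consecutive removals commute unless one of them empties a point. An alternating sum over exchanges of consecutive removals therefore cancels unless many geometric conditions hold at once. This produces products of indicator functions from linear combinations of transport maps.

As with other universal approximation theorems, our results concern expressive power. We do not bound the size of the weights or the number of random references needed.

\subsection{Related Work}

Linear separability in LOT space was first proved in dimension one \cite{Park}. In higher dimensions it holds for convex families of shifts and scalings of two templates and for small perturbations of them \cite{MC}; see \cite{Shifat} for point sets. These arguments use transformations that commute with the embedding, and only shifts and scalings do so for every template \cite{ALR}. Khurana, Kannan, Cloninger and Moosm\"uller \cite{KKCM} treat shearings, as well as deformations that are small compared with the distance between the templates. They also study multiple references, which they use to enlarge the margin between classes that one reference already separates. We make no assumption on how the classes are generated.

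Universality is known when a nonlinear network follows the pooling step. This is the case for DeepSets \cite{DeepSets}. The closest result to ours is that of Chen, B\'ecigneul, Ganea, Barzilay and Jaakkola \cite{OTGNN}, which applies sigmoids to Wasserstein distances from prototype clouds. Our features $C_Z$ are equivalent to squared distances of this kind, and are instances of the max filters of \cite{MaxFilter}. We identify their linear span, with no activation function.

We borrow several general ideas. The reduction to annihilating measures is the one used by Cybenko \cite{Cybenko}. Separating scales to make optimal transport sequential is in the spirit of \cite{CGS}, and the resulting greedy rule is known in economics as serial dictatorship. In Section \ref{sec:few} we encode a small region by one real number and take a majority over several encodings, as in Kolmogorov's superposition theorem \cite{Kolmogorov}.

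\section{Background: Optimal Transport}

Throughout, $d\geq2$, and $\PC_2(\R^d)$ is the set of probability measures with finite second moment. Continuity and compactness refer to the Wasserstein distance
\[
W_2(\sigma,\mu)^2=\min_{\pi\in\Pi(\sigma,\mu)}\int\|z-x\|^2\,d\pi(z,x),
\]
where $\Pi(\sigma,\mu)$ is the set of couplings. Any two pairs $(z,x)$ and $(z',x')$ in the support of an optimal coupling satisfy
\begin{equation}\label{eq:mono}
\ip{z-z'}{x-x'}\geq0.
\end{equation}
If $\sigma$ is absolutely continuous, the optimal coupling is induced by a map $T_\sigma^\mu$, the unique gradient of a convex function that pushes $\sigma$ to $\mu$ \cite{Brenier}. This map depends continuously on $\mu$ as an element of $L^2(\sigma)$. We refer to \cite{Villani} for these facts.

\subsection{Linear Optimal Transport Embedding}

The LOT embedding is the map $\mu\mapsto T_\sigma^\mu$. A \emph{score} is a finite sum of functionals \eqref{eq:score}, each with its own absolutely continuous reference $\sigma\in\PC_2(\R^d)$ and weight $W\in L^2(\sigma)$. Pushing $\mu$ forward by $x\mapsto ax+b$ with $a>0$ replaces $T_\sigma^\mu$ by $aT_\sigma^\mu+b$. A score is therefore determined by its values on \emph{normalized} measures, meaning those with mean zero and second moment one.

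Let $\sd(\mu)$ be the root mean square distance to the mean, and let $\mu^\circ$ be the normalization of $\mu$. We always extend a function $f$ on normalized measures by $f(\mu)=\sd(\mu)f(\mu^\circ)$, with value zero at Dirac masses. Scores whose weights have mean zero already satisfy this rule. All the scores we construct are of this kind, so their signs are unchanged by shifts and scalings.

We identify a cloud $X=(x_1,\dots,x_n)$ with $\mu_X=\frac1n\sum_i\delta_{x_i}$, and we allow repeated points. Let $\SC_n$ be the compact space of normalized $n$-point clouds, where $n\geq2$. Their points have norm at most $\sqrt n$. A measure is \emph{collinear} if it is supported on a line. For $a\in\R^n$ and $\theta\in\R^d$ we write $a\theta$ for the cloud $(a_1\theta,\dots,a_n\theta)$.

\begin{definition}
Let $\AC_n$ be the closed subspace of functions $f\in C(\SC_n)$ that are \textnormal{additive on lines}, meaning that $f((a+b)\theta)=f(a\theta)+f(b\theta)$ for all $\theta\in\R^d$ and all non-increasing $a,b\in\R^n$.
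\end{definition}

For a finite reference $Z=(z_1,\dots,z_m)$ with mean $\bar z$, the LOT embedding records the barycenter $T(z_l)$ of the mass that an optimal coupling assigns to $z_l$. We will only need the weight $W(z)=z-\bar z$, which gives
\[
C_Z(\mu)=\frac1m\sum_{l=1}^m\ip{z_l-\bar z}{T(z_l)}=\max_{\pi\in\Pi(\mu_Z,\mu)}\int\ip{z-\bar z}{x}\,d\pi.
\]
This does not depend on the choice of optimal coupling. For normalized $\mu$,
\begin{equation}\label{eq:CW}
2C_Z(\mu)=1+\frac1m\sum_{l=1}^m\|z_l\|^2-W_2(\mu_Z,\mu)^2.
\end{equation}

\begin{lemma}\label{lem:necessary}
Every score and every $C_Z$, restricted to $\SC_n$, belongs to $\AC_n$.
\end{lemma}

\begin{proof}
Continuity follows from the facts above. Centering the weights does not change a score on $\SC_n$. Given $\theta\neq0$, split the reference into $n$ parts of equal mass in decreasing order of $\ip{\theta}{z}$. For every non-increasing $a$, it is optimal to send the $i$th part to $a_i\theta$. The resulting embedding is linear in $a$.
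\end{proof}

\section{Greedy References}

We now describe references for which optimal transport can be computed by hand. A nonzero vector $v$ \emph{$\gamma$-separates} a cloud if $|\ip{v}{x-x'}|>\gamma\|v\|\|x-x'\|$ for all distinct points $x,x'$ of the cloud. When $\gamma=0$ we simply say that $v$ \emph{separates} the cloud.

\begin{definition}
A \textnormal{schedule} is a sequence of steps $(v_1,p_1),\dots,(v_m,p_m)$, with nonzero directions $v_l\in\R^d$ and positive masses $p_l$ summing to one. In its \textnormal{greedy run} on a cloud separated by every $v_l$, step $l$ removes the portion of mass $p_l$ that is highest in direction $v_l$ among the mass that remains.

For $0<\eta<1/3$, let $B_l$ be the closed ball of radius $\eta^{m+1}$ about $\eta^lv_l/\|v_l\|$. These balls are disjoint. An \textnormal{$\eta$-reference} for the schedule is a probability measure that gives mass $p_l$ to $B_l$.
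\end{definition}

\begin{lemma}\label{lem:greedy}
Suppose an optimal coupling between an $\eta$-reference and a cloud sends mass from $B_l$ to $x$ and from $B_{l'}$ to $x'$, where $l<l'$. Then
\begin{equation}\label{eq:almost}
\ip{v_l}{x-x'}\geq-3\eta\|v_l\|\|x-x'\|.
\end{equation}
If the cloud is $3\eta$-separated by every $v_l$, then $B_l$ is sent exactly to the mass removed by step $l$ of the greedy run.
\end{lemma}

\begin{proof}
For $z\in B_l$ and $z'\in B_{l'}$, the vector $z-z'$ is within $3\eta^{l+1}$ of $\eta^lv_l/\|v_l\|$. Thus \eqref{eq:mono} gives \eqref{eq:almost}. Under the separation hypothesis, \eqref{eq:almost} forces $x=x'$ or $\ip{v_l}{x}>\ip{v_l}{x'}$. So $B_l$ receives the highest part of the mass not assigned to $B_1,\dots,B_{l-1}$.
\end{proof}

Fix a direction $u$. When $u$ separates a cloud, we list its \emph{distinct} points as $x_1,\dots,x_k$ in decreasing order of $\ip{u}{\cdot}$. For $j<k$ we define the open normal cone
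\[
N_j=\{v:\ip{v}{x_j}>\ip{v}{x_l}\text{ for all }l>j\}.
\]
These are the directions that select $x_j$ once $x_1,\dots,x_{j-1}$ are gone.

We next build schedules that test membership in all these cones at once. Let $m=Ln$ with an integer $L\geq d+3$, and give every step mass $1/m$. A point of multiplicity $q$ then holds $qL$ \emph{tokens} of mass $1/m$, and each step takes one token. Let $y_l$ be the point from which step $l$ takes its token.

Fix $k\geq3$ and positive integers $n_1,\dots,n_k$ with sum $n$, and put $E_j=L(n_1+\dots+n_j)$. Given nonzero vectors $v_{j,i}$ and $w_j$, consider the schedule in which
\begin{itemize}
\item step $E_j-i$ has direction $v_{j,i}$, for $1\leq j\leq k-1$ and $1\leq i\leq d$;
\item step $E_j$ has direction $w_j$, for $1\leq j\leq k-2$;
\item every other step has direction $u$.
\end{itemize}
For $b\in\{0,1\}^{k-2}$, exchange steps $E_j$ and $E_j+1$ whenever $b_j=1$, and let $\Delta_b=y_{E_{k-1}}-y_{E_{k-1}+1}$ in the resulting greedy run. Define
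\[
\Delta=\sum_b(-1)^{b_1+\dots+b_{k-2}}\Delta_b.
\]

\begin{proposition}\label{prop:identity}
Consider an $n$-point cloud separated by all these directions.
\begin{enumerate}[label=(\alph*)]
\item If the cloud is collinear, then $\Delta=0$.
\item If it has exactly $k$ distinct points $x_1,\dots,x_k$, with multiplicities $n_1,\dots,n_k$, then
\begin{equation}\label{eq:identity}
\Delta=(x_{k-1}-x_k)\prod_{j=1}^{k-1}\prod_{i=1}^d\mathbf1\{v_{j,i}\in N_j\}\prod_{j=1}^{k-2}\mathbf1\{w_j\in N_j\setminus N_{j+1}\}.
\end{equation}
\item For every other cloud with at most $k$ distinct points, $\Delta=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), arrange the tokens in order along the line. Each step takes a token from one of the two ends, and which end depends only on its direction. Exchanging consecutive steps does not affect the later ones, so $\Delta_b$ is independent of $b_1$.

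For (b) and (c), define $S(b)=\Delta_b$ on binary strings of length $k-2$, and $S(p)=S(p0)-S(p1)$ on shorter strings. Then $\Delta=S(\emptyset)$. At any moment, call the $u$-highest point that still has tokens the \emph{current} point. A string $p$ of length $j-1$ determines the first $E_j-1$ steps. Call $p$ \emph{on time} if, after these steps, the current point has exactly one token and all lower points are untouched.

We claim that $S(p)=0$ if $p$ is not on time but all its proper prefixes are. Consider the points below the current one just before step $E_j$. They were untouched before step $E_{j-1}$, or at the start if $j=1$. Since then, at most $d+1$ steps have used a direction other than $u$, and only such steps can touch them. They have therefore lost $c\leq d+1$ tokens in total, and each still has at least two. The total number of remaining tokens is $1$ modulo $L$, so the number on the current point is $1+c$ modulo $L$. It could have a single token only if $c=0$, and then $p$ would be on time. Hence every remaining point has at least two tokens, and steps $E_j$ and $E_j+1$ choose among the same points. If $j\leq k-2$, these steps commute and $S(p0)=S(p1)$. If $j=k-1$, both have direction $u$ and $\Delta_p=0$. This proves the claim.

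If $\Delta\neq0$, the claim gives a string of length $k-2$ that is on time together with all its prefixes. Each $E_j$ with $j\leq k-1$ is then the initial number of tokens on some set $\{x_1,\dots,x_i\}$. For a cloud with at most $k$ distinct points, this forces the multiplicities to be $n_1,\dots,n_k$. This proves (c).

Now assume these multiplicities. The empty string is on time exactly when all $v_{1,i}$ lie in $N_1$. Suppose that $p$ has length $j-1\leq k-3$ and is on time together with its prefixes. Then $x_j$ has one token left before step $E_j$. Let $x_h$ be the $w_j$-highest of $x_{j+1},\dots,x_k$. Steps $E_j$ and $E_j+1$ take their tokens from
\[
\begin{cases}
x_j,\ x_h&\text{if }b_j=1,\\
x_h,\ x_j&\text{if }b_j=0\text{ and }w_j\notin N_j,\\
x_j,\ x_{j+1}&\text{if }b_j=0\text{ and }w_j\in N_j.
\end{cases}
\]
Thus $S(p0)=S(p1)$ unless $w_j\in N_j$ and $h>j+1$, that is, unless $w_j\in N_j\setminus N_{j+1}$. In that case $p1$ is not on time, because $x_h$ has been touched, and so $S(p)=S(p0)$. Moreover, $p0$ is then on time exactly when all $v_{j+1,i}$ lie in $N_{j+1}$. Finally, $\Delta_b=x_{k-1}-x_k$ whenever $b$ is on time. Induction on $j$ gives \eqref{eq:identity}.
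\end{proof}

\subsection{Recovering a Cloud from Its Normal Cones}

To use \eqref{eq:identity}, we need to know that the vectors $w_j$ exist and that the cones determine the cloud. For $j<l$ and $e\in\R^d$, define the slopes
\[
\kappa_{jl}=\frac{x_l-x_j}{\ip{u}{x_j-x_l}},\qquad s_j(e)=\max_{l>j}\ip{e}{\kappa_{jl}}.
\]
They describe the cones through
\begin{equation}\label{eq:slope}
e+su\in N_j\iff s>s_j(e).
\end{equation}
Call $u$ \emph{admissible} for a cloud if it separates the cloud and the three lowest points $x_{k-2},x_{k-1},x_k$ are not collinear.

\begin{lemma}\label{lem:cones}
Every non-collinear cloud has a nonempty open set of admissible directions. If $u$ is admissible, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For each $j\leq k-2$ there is a vector $e$ with $s_j(e)<s_{j+1}(e)$.
\item There is a basis $u,e_1,\dots,e_{d-1}$ such that, with $e_d=-e_1$,
\begin{equation}\label{eq:width}
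s_{k-2}(e_1)+s_{k-2}(e_d)>0.
\end{equation}
\item Whenever \eqref{eq:width} holds for such a basis, the numbers $s_j(e_i)$ with $j\leq k-1$ and $i\leq d$ determine $x_1,\dots,x_k$ up to a common shift and positive scaling.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a vertex $x$ of the convex hull, and let $U$ be the open convex cone of directions in which $x$ is the unique lowest point. Suppose the second lowest point were unique for every direction in $U$. By connectedness it would always be the same point $x'$. The hull has an edge at $x$ that does not contain $x'$. Perturb a direction minimized exactly on this edge into $U$. The other endpoint of the edge is then lower than $x'$, a contradiction. So for some $u_0\in U$, at least two points share the second lowest level. For any separating $u$ near $u_0$, the three lowest points are $x$ and two of these points, and they are not collinear. Admissibility is clearly an open condition on $u$.

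(a) Since $x_j,\dots,x_k$ are not collinear, some $\kappa_{j+1,l}$ differs from $\kappa_{j,j+1}$. We can thus choose $e$ with $\ip{e}{\kappa_{j,j+1}}<s_{j+1}(e)$. Each $\kappa_{jl}$ with $l>j+1$ is a convex combination of $\kappa_{j,j+1}$ and $\kappa_{j+1,l}$ with positive coefficients. Hence $s_j(e)<s_{j+1}(e)$.

(b) The left side of \eqref{eq:width} equals $|\ip{e_1}{\kappa_{k-2,k-1}-\kappa_{k-2,k}}|$. This is positive for $e_1$ outside a hyperplane containing $u$.

(c) Shift and scale so that $x_k=0$ and $\ip{u}{x_{k-1}}=1$. Then $\ip{e_i}{x_{k-1}}=-s_{k-1}(e_i)$, which determines $x_{k-1}$. For $j\leq k-2$ we have $s_j(e_1)+s_j(e_d)>0$. Otherwise $\ip{e_1+s_j(e_1)u}{\cdot}$ would be constant on $x_j,\dots,x_k$, contradicting \eqref{eq:width}. So the vectors $q_i=e_i+s_j(e_i)u$ with $i\leq d$ span $\R^d$. The equations $\ip{q_i}{x_j}=\max_{l>j}\ip{q_i}{x_l}$ now determine $x_j$ from $x_{j+1},\dots,x_k$.
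\end{proof}

\section{Model Description and Universality Results}

Our model starts from any probability measure $\sigma$ whose support contains a ball, for instance a Gaussian. We draw independent samples $Z_1,Z_2,\dots$, each consisting of $m$ independent points from $\sigma$, and classify by the sign of a finite sum
\begin{equation}\label{eq:model}
H(\mu)=\sum_i c_i\,C_{Z_i}(\mu).
\end{equation}
Only the scalars $c_i$ depend on the task. The reference is also resampled in \cite{MMC}, where each transport map is learned once and evaluated on the new samples. Here the transport problem is solved anew for each sample. Our main result says that \eqref{eq:model} approximates everything permitted by Lemma \ref{lem:necessary}.

\begin{theorem}\label{thm:main}
Let $d,n\geq2$, and let $m\geq(d+3)n$ be a multiple of $n$. With probability one, the closed linear span of $C_{Z_1},C_{Z_2},\dots$ in $C(\SC_n)$ equals $\AC_n$. The closure of the set of all scores also equals $\AC_n$.
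\end{theorem}

\textbf{Remark:} The space $\AC_n$ contains every continuous function that vanishes on the collinear clouds. By the Tietze extension theorem, the functions \eqref{eq:model} are therefore dense in $C(\KC)$ for every compact set $\KC\subset\SC_n$ of non-collinear clouds.

\begin{proof}
By \eqref{eq:CW}, the map $Z\mapsto C_Z\in C(\SC_n)$ is continuous. Also $C_{aZ+b}=aC_Z$ for $a>0$. If $B$ is a ball in the support of $\sigma$, then almost surely the closure of $\{Z_i\}$ contains $B^m$. On this event the closed span of the $C_{Z_i}$ contains $C_Z$ for every $Z\in(\R^d)^m$. Each $C_Z$ is also a limit of scores: spread every $z_l$ uniformly over a small ball and keep the weight $z-\bar z$.

By Lemma \ref{lem:necessary} and the Hahn--Banach and Riesz theorems, it remains to prove the following. If $P$ is a finite signed measure on $\SC_n$ and
\begin{equation}\label{eq:annihilate}
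\int C_Z\,dP=0\qquad\text{for all }Z\in(\R^d)^m,
\end{equation}
then $\int f\,dP=0$ for all $f\in\AC_n$.

Call a vector \emph{generic} if it separates $|P|$-almost every cloud. By Fubini's theorem, almost every vector is generic. Likewise, if $u$ is generic and $e$ is arbitrary, then $e+su$ is generic for almost every $s\in\R$.

\begin{enumerate}[label=(\alph*)]
\item \emph{Greedy runs.} We show that, for any schedule of $m$ steps of mass $1/m$ with generic directions,
\begin{equation}\label{eq:tokens}
\int y_l\,dP=0\qquad(1\leq l\leq m).
\end{equation}
On $\SC_n$, the quantity $mC_Z$ is the maximum of $\sum_l\ip{z_l}{x^{(l)}}$ over all orderings $x^{(1)},\dots,x^{(m)}$ of the tokens. Move $z_l$ to $z_l+te$. The right derivative of $mC_Z$ at $t=0$ is the maximum of $\ip{e}{x^{(l)}}$ over optimal orderings. The difference quotients are bounded by $\sqrt n\|e\|$, so by \eqref{eq:annihilate} this derivative has integral zero.

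Now take $z_i=\eta^iv_i/\|v_i\|$ for all $i$. By Lemma \ref{lem:greedy}, for $|P|$-almost every cloud the derivative equals $\ip{e}{y_l}$ once $\eta$ is small enough. Dominated convergence as $\eta\to0$ gives \eqref{eq:tokens}.

\item \emph{Non-collinear clouds.} Let $\SC_{n,k}$ be the set of non-collinear clouds in $\SC_n$ with exactly $k$ distinct points. We prove that $|P|(\SC_{n,k})=0$ by downward induction on $k=n,\dots,3$.

Fix $X^0\in\SC_{n,k}$. By Lemma \ref{lem:cones}, choose a generic $u$ that is admissible for $X^0$, and vectors $e_1,\dots,e_d$ satisfying \eqref{eq:width} at $X^0$. Let $n_1,\dots,n_k$ be the multiplicities of $X^0$ in the order given by $u$. By Lemma \ref{lem:cones}(a) and \eqref{eq:slope}, choose generic vectors $w_j$ that lie in $N_j\setminus N_{j+1}$ for all clouds in $\SC_{n,k}$ near $X^0$.

Let $\Omega$ be the set of clouds in $\SC_{n,k}$ that are separated by $u$, have multiplicities $n_1,\dots,n_k$, and satisfy $w_j\in N_j\setminus N_{j+1}$ for all $j\leq k-2$. On $\Omega$ define the continuous functions
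\[
g=\ip{u}{x_{k-1}-x_k}>0,\qquad\Theta=\big(s_j(e_i)\big)_{j\leq k-1,\ i\leq d}.
\]
Apply Proposition \ref{prop:identity} with $v_{j,i}=e_i+r_{j,i}u$. For almost every $r=(r_{j,i})$, equation \eqref{eq:tokens} gives $\int\ip{u}{\Delta}\,dP=0$. Collinear clouds contribute nothing to this integral. By induction, neither do the other clouds with more than $k$ distinct points. Hence
\[
\int_\Omega g\prod_{j,i}\mathbf1\{s_j(e_i)<r_{j,i}\}\,dP=0
\]
for almost every $r$. A finite signed measure is determined by its distribution function, so the pushforward of $gP|_\Omega$ under $\Theta$ is zero.

Let $\Omega'\subset\Omega$ be the subset where \eqref{eq:width} holds. By Lemma \ref{lem:cones}(c), every compact $A\subset\Omega'$ satisfies $\Theta^{-1}(\Theta(A))=A$. Thus $\int_Ag\,dP=0$, and by inner regularity $|P|(\Omega')=0$. The set $\Omega'$ is a neighborhood of $X^0$ in $\SC_{n,k}$, and countably many such neighborhoods cover $\SC_{n,k}$.

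\item \emph{Collinear clouds.} Fix a generic $u$ and a basis $u,e_1,\dots,e_{d-1}$. By (b), $|P|$-almost every cloud can be written uniquely as $a\theta$ with $\ip{u}{\theta}=1$ and $a_1\geq\dots\geq a_n$. Fix $j<n$. Give step $jL-i$ the direction $e_i+r_iu$ for $1\leq i\leq d-1$, and give all other steps the direction $u$.

Suppose that $c$ of these $d-1$ steps take a token from the bottom of the line. Then steps $jL$ and $jL+1$ take the tokens numbered $jL-c$ and $jL-c+1$ from the top. If $c\geq1$, both lie at $a_j\theta$. Therefore
\[
\ip{u}{y_{jL}-y_{jL+1}}=(a_j-a_{j+1})\prod_{i=1}^{d-1}\mathbf1\{\ip{e_i}{\theta}+r_i>0\}.
\]
By \eqref{eq:tokens}, the pushforward of $(a_j-a_{j+1})P$ under $\theta$ is zero. Let $\mathbf1_j\in\R^n$ consist of $j$ ones followed by zeros. For $f\in\AC_n$,
\[
f(a\theta)=\sum_{j=1}^{n-1}(a_j-a_{j+1})f(\mathbf1_j\theta).
\]
Each term is bounded by $2\sqrt n\|f\|_\infty$ and has integral zero. Hence $\int f\,dP=0$.\qedhere
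\end{enumerate}
\end{proof}

\begin{corollary}
Let $m$ be as in Theorem \ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item With probability one, for all disjoint compact sets $\KC_+,\KC_-\subset\SC_n$ of non-collinear clouds, some function \eqref{eq:model} is positive on $\KC_+$ and negative on $\KC_-$.
\item The law of a random non-collinear cloud $X\in\SC_n$ is determined, among such laws, by the function $Z\mapsto\E\,W_2(\mu_Z,\mu_X)^2$ on $(\R^d)^m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), approximate the function equal to $\pm1$ on $\KC_\pm$. For (b), the difference of two laws with the same function satisfies \eqref{eq:annihilate} by \eqref{eq:CW}. It vanishes by step (b) of the proof above.
\end{proof}

In applications the classes consist of distributions $\mu$, and we observe the empirical measure $\hat\mu_n$ of $n$ independent samples. Since Theorem \ref{thm:main} holds uniformly over all clouds, including degenerate ones, no regularity of $\mu$ is needed.

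\begin{theorem}\label{thm:sample}
Let $\KC\subset\PC_2(\R^d)$ be any compact set of normalized non-collinear measures. Let $f\in C(\KC)$ and $\epsilon>0$. For all sufficiently large $n$, and $m=(d+3)n$, there is almost surely a function $H$ of the form \eqref{eq:model} with
\[
\sup_{\mu\in\KC}\E\,|H(\hat\mu_n)-f(\mu)|\leq\epsilon,
\]
where the expectation is over $\hat\mu_n$. In particular, if $\KC$ is the union of two disjoint compact classes, the sign of some such $H(\hat\mu_n)$ gives the class of each $\mu\in\KC$ with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
The collinear measures form a closed set. We can thus extend $f$ to a bounded continuous function on all normalized measures that vanishes on the collinear ones. It then extends to $\PC_2(\R^d)$ by our convention, and $|f(\nu)|\leq\|f\|_\infty\sd(\nu)$. By this bound and compactness, there is a constant $M$ such that
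\[
|f(\nu)-f(\mu)|\leq\epsilon/3+MW_2(\nu,\mu)\qquad(\mu\in\KC,\ \nu\in\PC_2(\R^d)).
\]
The functions $\mu\mapsto\E\,W_2(\hat\mu_n,\mu)$ tend to zero pointwise. Coupling the samples shows that they are $2$-Lipschitz, so they tend to zero uniformly on $\KC$. Take $n$ so large that $M\,\E\,W_2(\hat\mu_n,\mu)\leq\epsilon/3$ on $\KC$.

The restriction of $f$ to $\SC_n$ lies in $\AC_n$. Theorem \ref{thm:main} gives $H$ with $|H-f|\leq(\epsilon/3)\sd$ on all $n$-point clouds. Since $\E\sd(\hat\mu_n)\leq1$, the bound follows. For classification, take $f=\pm1$ and apply Markov's inequality.
\end{proof}

\subsection{Reducing the Number of References}\label{sec:few}

The number of terms in \eqref{eq:model} depends on the task. This dependence disappears if we design the references and use general weights $W$. A cloud is in \emph{general position} if it has $n\geq3$ distinct points, no three of which are collinear.

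\begin{theorem}\label{thm:few}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\KC_+,\KC_-\subset\SC_n$ be disjoint compact sets of clouds in general position. Some score with at most $5n^2d^2$ references is positive on $\KC_+$ and negative on $\KC_-$.
\item Let $\KC_+,\KC_-\subset\PC_2(\R^d)$ be disjoint compact sets of normalized absolutely continuous measures, and let $\epsilon>0$. For all sufficiently large $n$, there are a single absolutely continuous reference $\sigma$ and a weight $W$ such that
\[
\mathbb P\Big(\pm\int\ip{W}{T_\sigma^{\hat\mu_n}}\,d\sigma>0\Big)\geq1-\epsilon\qquad\text{for every }\mu\in\KC_\pm.
\]
\end{enumerate}
\end{theorem}

The idea is to make one greedy run record the approximate shape of the cloud in a single number. Fix a unit vector $u$ and a finite set $V$ of unit vectors. Consider clouds with $n$ distinct points that are separated by $u$ and by every vector in $V$. The \emph{signature} of such a cloud is the list of sets $V_j=V\cap N_j$ for $j\leq n-1$. The cloud is \emph{linked} if $V_j\not\subset V_{j+1}$ for all $j\leq n-2$.

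A \emph{sweep} is a schedule whose steps have direction $u$, except for some steps called \emph{probes}. The probes have directions in $V$ and total mass less than $1/(2n)$. By \emph{time} we mean the mass removed so far by the other steps. Those steps can be subdivided without affecting the run. The points are emptied in the order $x_1,\dots,x_n$, and we let $t_j$ be the time at which $x_j$ is emptied. The run depends only on how $u$ and the vectors in $V$ order the points, so each $t_j$ takes finitely many values.

\begin{lemma}\label{lem:code}
There is a sweep for which $t_{n-1}$ is never the time of a probe, and for which linked clouds with the same $t_{n-1}$ have the same signature.
\end{lemma}

\begin{proof}
We add probes in stages, maintaining that no value of any $t_j$ is the time of a probe. Each probe $a$ then takes all its mass $p_a$ from one point $x_{h(a)}$, and
\begin{equation}\label{eq:time}
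t_j=\frac jn-\sum_{a:\,h(a)\leq j}p_a\ \in\ \Big(\frac{j-1/2}{n},\frac jn\Big].
\end{equation}
Suppose we insert new probes at times different from all values of the $t_j$, with total mass less than the distance from these values to every probe time. Then \eqref{eq:time} shows, by induction on $j$, that no $t_j$ reaches a probe time. So every probe chooses among the points that remained at its time in the old run.

We arrange that after stage $j$, the value of $t_j$ determines $V_1,\dots,V_j$ for linked clouds. At this stage the new masses are chosen small as above, with distinct subset sums, and with total less than every gap between distinct old values of $t_j$. By \eqref{eq:time}, the new value of $t_j$ then reveals which new probes hit $\{x_1,\dots,x_j\}$.

At stage $1$, insert one probe for each $v\in V$ at time $1/(4n)$. Then $t_1$ reveals $V_1$. At stage $j$, for $2\leq j\leq n-1$, let $\alpha_1<\dots<\alpha_q$ be the old values of $t_{j-1}$. Choose times
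\[
\frac{j-3/2}{n}<\tau_0<\alpha_1<\tau_1<\dots<\alpha_q<\tau_q<\frac{j-1/2}{n},
\]
and insert one probe for each $v\in V$ at each $\tau_i$. The set of directions that hit $\{x_1,\dots,x_j\}$ at time $\tau_i$ is $V_{j-1}\cup V_j$ if $\tau_i<t_{j-1}$, and $V_j$ otherwise. Time $\tau_q$ thus reveals $V_j$. For a linked cloud the two sets differ, so we also learn which $\tau_i$ precede $t_{j-1}$. This identifies the old value of $t_{j-1}$, and hence $V_1,\dots,V_{j-1}$.
\end{proof}

For $X\in\SC_n$, let $g_u(X)\geq0$ be the gap between the two smallest of the $n$ heights $\ip{u}{x}$, counted with multiplicity. It is jointly continuous in $u$ and $X$.

\begin{proposition}\label{prop:head}
Let $\KC\subset\SC_n$ be a compact set of clouds in general position, all separated by the unit vector $u$. Let $\varphi:\KC\to[-1,1]$ be continuous and let $\xi>0$. Suppose $V$ is a sufficiently dense finite subset of the unit sphere. Then for all sufficiently small $\eta$ there is a score $H$, with one reference and a weight of mean zero, such that
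\begin{enumerate}[label=(\roman*)]
\item $|H-g_u\varphi|\leq\xi$ at each cloud in $\KC$ that is $3\eta$-separated by every $v\in V$;
\item $|H|\leq g_u+\xi$ on all of $\SC_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:cones}(a), each cloud in $\KC$ has a neighborhood on which $N_j\setminus N_{j+1}$ contains a fixed nonempty open cone. By compactness, once $V$ is dense enough, all clouds in $\KC$ separated by $V$ are linked.

We claim that for dense enough $V$, clouds in $\KC$ with equal signatures are as close as we wish. Otherwise there are increasingly dense sets $V$, and pairs of clouds with equal signatures that converge to distinct $X,Y\in\KC$. Approximating a unit vector in $N_j(X)$ by elements of these sets $V$ shows that it is maximized over $\{y_j,\dots,y_n\}$ at $y_j$, where the $y_i$ are the points of $Y$. By \eqref{eq:slope}, each slope $s_j(e)$ of $Y$ is at most that of $X$. By symmetry the slopes agree, and Lemma \ref{lem:cones}(b) and (c) give $X=Y$, a contradiction. We may thus assume that $\varphi$ varies by at most $\xi/(2\sqrt n)$ among clouds with one signature.

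Take the sweep from Lemma \ref{lem:code}, and let $\alpha_1<\dots<\alpha_q$ be the values of $t_{n-1}$. Choose $\beta>0$ so that the intervals $[\alpha_i-\beta,\alpha_i+\beta]$ are disjoint, contain no probe time, and lie in $(1-\frac{3}{2n},1-\frac1{2n})$. Subdivide the sweep so that the two halves of each interval are steps. Let $\sigma$ be the $\eta$-reference that is uniform on each ball. Let $h_{2i-1}$ and $h_{2i}$ be the averages of $\ip{u}{T_\sigma^{\mu_X}}$ over the balls of the two halves of the $i$th interval. Define
\[
H=\sum_{i=1}^qc_i(h_{2i-1}-h_{2i}).
\]
Here $c_i$ is the value of $\varphi$ at some cloud in $\KC$ that is separated by $V$ and has $t_{n-1}=\alpha_i$, or zero if there is none. This is a score whose weight has mean zero.

For small $\eta$, every cloud in $\KC$ is $3\eta$-separated by $u$. At a cloud as in (i), Lemma \ref{lem:greedy} gives $h_{2i-1}-h_{2i}=g_u\mathbf1\{t_{n-1}=\alpha_i\}$. Since $g_u\leq2\sqrt n$, this proves (i).

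For (ii), put $\zeta=6\eta\sqrt n$. By \eqref{eq:almost}, $h_{i+1}\leq h_i+\zeta$ at every cloud in $\SC_n$. The steps with direction $u$ before time $\alpha_1-\beta$ have total mass greater than $(n-2)/n$, so one of them sends mass to one of the two lowest points. Another application of \eqref{eq:almost} gives $h_1-h_{2q}\leq g_u+\zeta$. Hence
\[
|H|\leq\sum_{i<2q}|h_i-h_{i+1}|\leq g_u+4q\zeta.
\]
As $q$ does not depend on $\eta$, this proves (ii) for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Write $\KC=\KC_+\cup\KC_-$.
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi=\pm1$ on $\KC_\pm$, and let $D=nd$. Call a finite family of unit vectors \emph{transverse} if, for each cloud with $n$ distinct points, fewer than $D$ of its members fail to separate the cloud.

Almost every family is transverse. To see this, fix $D$ pairs of distinct indices. Consider the tuples $(X,v_1,\dots,v_D)$ in which $X$ is an ordered normalized cloud with distinct points and each unit vector $v_a$ is orthogonal to the difference of the $a$th pair. They form a smooth manifold of dimension less than $D+D(d-2)=D(d-1)$. Its projection to $(S^{d-1})^D$ therefore has measure zero. By compactness, a transverse family also admits $\gamma>0$ such that fewer than $D$ members fail to $\gamma$-separate any given cloud in $\KC$.

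Choose a transverse family $u_1,\dots,u_D$. Then $G=\sum_ag_{u_a}$ is positive on $\KC$. Fix $0<\xi<\min_\KC G/(10D)$. Choose a transverse family $(u_{a,b})$, with $a\leq D$ and $b\leq5D$, such that $|g_{u_{a,b}}-g_{u_a}|\leq\xi$. Let $\gamma$ be as above for this family. Apply Proposition \ref{prop:head} to $u_{a,b}$ and the closure of the set of clouds in $\KC$ that it $\gamma$-separates. We choose the sets $V_{a,b}$ so that together they form a transverse family. We then take $\eta$ so small that fewer than $D$ of their members fail to $3\eta$-separate any given cloud in $\KC$. Call the resulting scores $H_{a,b}$.

At any cloud in $\KC$, conclusion (i) applies to all but at most $2D$ of these scores and gives $\varphi H_{a,b}\geq g_{u_a}-2\xi$. For the others, (ii) gives $\varphi H_{a,b}\geq-g_{u_a}-2\xi$. Therefore
\[
\varphi\sum_{a,b}H_{a,b}\geq\sum_{a=1}^D\big((3D-2D)g_{u_a}-10D\xi\big)=D(G-10D\xi)>0.
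\]

\item Let $\varphi$ be a continuous $[-1,1]$-valued function on normalized measures that equals $\pm1$ near $\KC_\pm$. As in the proof of Theorem \ref{thm:sample}, for large $n$ and every $\mu\in\KC$, the value $\varphi(\hat\mu_n^\circ)$ is the label of $\mu$ with probability at least $1-\epsilon/3$. Fix such an $n\geq3$ and a unit vector $u$.

If closed sets $A_\gamma\subset(\R^d)^n$ decrease to a Lebesgue null set as $\gamma\downarrow0$, then $\mu^{\otimes n}(A_\gamma)\to0$ uniformly on $\KC$. This is Dini's theorem for the upper semicontinuous functions $\mu\mapsto\mu^{\otimes n}(A_\gamma)$. Apply it to the set of clouds in which two heights $\ip{u}{x_i}$ differ by at most $\gamma\sd(\mu_X)$, or some triangle has area at most $\gamma\sd(\mu_X)^2$. For small $\gamma$, this set has probability at most $\epsilon/3$ for every $\mu\in\KC$.

The normalizations of the remaining clouds lie in a compact set to which Proposition \ref{prop:head} applies, and on which $g_u\geq\gamma$. Take $\xi=\gamma/2$ and fix $V$. By the same uniform convergence, for small $\eta$ the probability that some $v\in V$ fails to $3\eta$-separate the sample is at most $\epsilon/3$. Outside these three exceptional events, (i) shows that $H(\hat\mu_n)$ has the correct sign.\qedhere
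\end{enumerate}
\end{proof}

The classifier in part (b) has exactly the form \eqref{eq:score}. Its transport potential is a maximum of $n$ affine functions, so it can be represented without error by the input-convex networks used in \cite{MMC}.

\section{Examples}

We close with three examples that show the role of our hypotheses.

First, collinear clouds cannot be included in the separation results. With $a=(1,0,0)$, $b=(1,1,0)$ and $\theta\neq0$, the clouds $a\theta$, $b\theta$ and $(a+b)\theta$ have different shapes. By Lemma \ref{lem:necessary}, any score that is positive on the first two shapes is positive on the third.

Second, a fixed Gaussian reference is not enough. Let $X_{a,b}$ be the four corners $(\pm a,\pm b)$ of a rectangle in the plane. The optimal map from the standard Gaussian to $X_{a,b}$ is the gradient of $a|z_1|+b|z_2|$, which is linear in $(a,b)$. So no weight makes \eqref{eq:score} positive on $X_{1,3}$ and $X_{3,1}$ and negative on the square $X_{2,2}$. By Theorem \ref{thm:main}, finitely many samples of $20$ points from the same Gaussian do separate them.

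\subsection{Distributions and Their Samples}

Third, Theorem \ref{thm:few}(b) fails if the sample $\hat\mu_n$ is replaced by $\mu$. We use the convexity of internal energies along generalized geodesics \cite[Proposition 9.3.9]{AGS}. It says in particular that, for $1<p<\infty$, the integral of the $p$th power of the density is convex along $t\mapsto((1-t)T_\sigma^{\mu_0}+tT_\sigma^{\mu_1})_\sharp\sigma$, where the integral is infinite for measures without a density.

\begin{proposition}\label{prop:fail}
There are disjoint compact sets $\KC_+,\KC_-$ of normalized measures with uniformly bounded densities such that, for every absolutely continuous reference and every weight, \eqref{eq:score} fails to be positive on $\KC_+$ and negative on $\KC_-$.
\end{proposition}

\begin{proof}
Let $\mu_0$ be uniform on $[-3,3]\times[-1,1]^{d-1}$, and obtain $\mu_1$ by exchanging the first two coordinates. Let $r(\mu)$ be the ratio of the standard deviations of these two coordinates, so that $r(\mu_0)=3$ and $r(\mu_1)=1/3$. Let $\mathcal B$ be the compact set of centered measures on $[-2,2]^d$ with density at most one and $1/2\leq r\leq2$. Put $\KC_+=\{\mu_0^\circ,\mu_1^\circ\}$ and $\KC_-=\{\nu^\circ:\nu\in\mathcal B\}$. These sets are compact and disjoint.

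Given $\sigma$, let $T=(T_\sigma^{\mu_0}+T_\sigma^{\mu_1})/2$ and $\nu=T_\sharp\sigma$. Since $T$ is the gradient of a convex function, $T=T_\sigma^\nu$. The measure $\nu$ is centered and supported in $[-2,2]^d$. Letting $p\to\infty$ in the convexity statement shows that its density is at most one. By the triangle inequality in $L^2(\sigma)$, its first two coordinates have standard deviations in $[1/\sqrt3,2/\sqrt3]$. Thus $\nu\in\mathcal B$. But if \eqref{eq:score} is positive at $\mu_0^\circ$ and $\mu_1^\circ$, then by linearity it is positive at $\nu^\circ$.
\end{proof}

For these classes no single reference separates the distributions, yet by Theorem \ref{thm:few}(b) a single reference classifies their samples with arbitrarily small error. The two statements are consistent because that reference depends on $n$. It uses the fact that each point of the cloud carries mass exactly $1/n$.

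\begin{thebibliography}{99}

\bibitem{ALR} A.~Aldroubi, S.~Li, and G.~K. Rohde. Partitioning signal classes using transport transforms for data analysis and machine learning. \emph{Sampl. Theory Signal Process. Data Anal.}, 19, 2021.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{MaxFilter} J.~Cahill, J.~W. Iverson, D.~G. Mixon, and D.~Packer. Group-invariant max filtering. \emph{Found. Comput. Math.}, 25, 2025.

\bibitem{CGS} G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41:2554--2576, 2010.

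\bibitem{OTGNN} B.~Chen, G.~B\'ecigneul, O.-E. Ganea, R.~Barzilay, and T.~Jaakkola. Optimal transport graph neural networks. arXiv:2006.04804.

\bibitem{Cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{KKCM} V.~Khurana, H.~Kannan, A.~Cloninger, and C.~Moosm\"uller. Supervised learning of sheared distributions using linearized optimal transport. \emph{Sampl. Theory Signal Process. Data Anal.}, 21, 2023.

\bibitem{Kolmogorov} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

\bibitem{MMC} S.~Mahan, C.~Moosm\"uller, and A.~Cloninger. Point cloud classification via deep set linearized optimal transport. arXiv:2401.01460.

\bibitem{MC} C.~Moosm\"uller and A.~Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. \emph{Inf. Inference}, 12:363--389, 2023.

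\bibitem{Park} S.~R. Park, S.~Kolouri, S.~Kundu, and G.~K. Rohde. The cumulative distribution transform and linear pattern classification. \emph{Appl. Comput. Harmon. Anal.}, 45:616--641, 2018.

\bibitem{Shifat} M.~Shifat-E-Rabbi et al. Linear optimal transport subspaces for point set classification. arXiv:2403.10015.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wang} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~A. Ozolek, and G.~K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.}, 101:254--269, 2013.

\bibitem{DeepSets} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
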